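# Optimal Hardness of Information Theoretic Surveillance for Epidemic Prevalence in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing whom to test is a basic step in estimating the size of an outbreak. Mishra et al. (2026) formalized this choice as TestPrev: given an independent cascade on $n$ nodes and a budget $k$, select the nodes whose states have the largest mutual information with the prevalence. They showed that the problem is NP-hard even if the budget may be exceeded by a factor $(1-\epsilon)\log n$.

We raise this factor to $n^{1-\epsilon}$. The exponent is optimal, since a factor $n$ makes the problem trivial. The result holds for one-hop spread with unit weights and unit costs, and it comes with a large gap in the objective. It is NP-hard to tell whether $k$ tests can reveal $\Omega(\log n)$ bits about the prevalence, or no $n^{1-\epsilon}k$ tests reveal more than $n^{-\Omega(1)}$ bits. We also show that an additive error of $(1-\epsilon)\log n$ bits is NP-hard to achieve, whereas testing nobody loses at most $\log(n+1)$ bits.

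## 1 Introduction

Tests are scarce during an outbreak, so surveillance on a contact network must concentrate on a few nodes. For goals such as outbreak detection, the objective is submodular and greedy selection is provably good (Leskovec et al. 2007). Mishra et al. (2026) proposed a goal that concerns the whole distribution of the outbreak size $Z$: choose the test set $A$ to maximize $I(X_A;Z)$. They named this problem TestPrev.

Their Theorem 1 states that TestPrev is NP-hard for one-hop spread, even with a budget violation of $(1-\epsilon)\log n$. The reduction is from Set Cover. It uses nodes of weight zero and nodes too expensive to test, and it asks whether the tests determine $Z$ exactly. This leaves room for several kinds of algorithms. A polylogarithmic increase in the budget might suffice, a constant fraction of the optimal information might be attainable, or the problem might be easy when all individuals count and cost the same. We rule out all three possibilities with a single reduction, assuming P ≠ NP.

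**Our contributions.**

1. We show that TestPrev is NP-hard even if the budget may be violated by a factor $n^{1-\epsilon}$. This holds for one-hop spread with unit weights and costs, and the exponent cannot be improved.
2. With this enlarged budget, it remains NP-hard to obtain an $n^{-\delta}$ fraction of the optimal information, for some $\delta=\delta(\epsilon)>0$.
3. We determine the additive approximability of the problem with unit weights and costs. An error of $\log(n+1)$ bits is trivial, and an error of $(1-\epsilon)\log n$ bits is NP-hard, even with a small polynomial budget violation.

The construction is in Section 5. Complete proofs are in the technical supplement.

## 2 Problem Definition

**Disease model.** We use the independent cascade (IC) model (Kempe, Kleinberg, and Tardos 2003). A *one-hop* instance is a directed network on $n$ nodes $V=V_1\cup V_2$, with all edges going from $V_1$ to $V_2$. As in the reduction of Mishra et al., the first layer is infected at random: each $u\in V_1$ is a seed with a given probability, independently of the others. Each edge leaving a seed then transmits independently with its given probability. Let $X_v$ indicate that $v$ is infected. The prevalence is $Z=\sum_v w_vX_v$, for weights $w_v\ge0$.

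Adding one source with an edge to each node of $V_1$ simulates the random seeding. Our results therefore also hold for a single known source and two hops.

**The TestPrev problem.** Write $\mathcal M(A)=I(X_A;Z)=H(Z)-H(Z\mid X_A)$. Given node costs and a budget $k$, the task is to maximize $\mathcal M(A)$ over sets of cost at most $k$. We denote the maximum by OPT. The decision version asks whether some such set has $H(Z\mid X_A)\le R$. An instance is *uniform* if all weights and costs equal 1.

Logarithms are to base 2, and $h$ is the binary entropy function. The *distance* between two laws is their total variation distance. We use two standard facts.

**Lemma 1.**

(a) If $u$ is the mass function of a binomial variable with variance $\sigma^2>0$, then $\max_z u(z)\le1/\sigma$ and $\sum_z|u(z)-u(z-1)|\le2/\sigma$. Hence a shift by an integer $j$ moves the law by distance at most $|j|/\sigma$.

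(b) Suppose $(X,Z)$ is within distance $\zeta\le1/2$ of an independent pair $(X',Z')$, and each of $Z,Z'$ takes at most $n+1$ values. Then $I(X;Z)\le2h(\zeta)+2\zeta\log(n+1)$.

## 3 Related Work

To our knowledge, Theorem 1 of Mishra et al. (2026) is the only earlier hardness result for TestPrev. Mishra, Adiga, and Vullikanti (2026) prove polylogarithmic hardness for reconstructing a cascade from pooled tests. Krause and Guestrin (2005, 2009) prove hardness of observation selection in graphical models, and Foster, Karloff, and Thaler (2015) give bicriteria hardness for sparse regression. In those settings a reduction can design the target variable and the set of permitted observations. In uniform TestPrev, every node is observable and the target is the sum of all states.

We reduce from the binary nearest codeword problem. Polynomial-factor NP-hardness for it was shown by OpenAI (2026). Song (2026) improved the factor to $N^{1-\gamma}$ for codes of length $N$; see also Gao (2026).

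We also borrow several ideas. The correspondence between linear spans and secret sharing is classical (Karchmer and Wigderson 1993). So is recursive composition, both for secret sharing (Benaloh and Leichter 1988) and for amplifying decoding gaps (Arora et al. 1997). Hirahara (2022) used secret sharing to prove hardness of learning. Our leakage bound combines Doeblin's splitting of a channel with a percolation argument, in the spirit of Polyanskiy and Wu (2017). The new step is to realize such a scheme in a uniform one-hop cascade with almost no loss in the exponent.

## 4 Analytical Results

**Complexity results for TestPrev.** For $0<\beta<1$, define
$$\Gamma(\beta)=\max\Big\{\frac{1-\beta}{2},\ 1-\frac{3\beta}{2}\Big\}.$$
This is positive, and it tends to 1 as $\beta\to0$.

**Theorem 1.** Fix $\beta\in(0,1)$ and $\epsilon\in(0,\Gamma(\beta))$. There is $\delta>0$ such that the following problem is NP-hard under deterministic many-one reductions. The input is a uniform one-hop instance with budget $k\le n^\epsilon$, and an integer $R\ge0$ with $H(Z)\ge R+(\Gamma(\beta)-\epsilon)\log n$. The task is to distinguish two cases:

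(a) Some set $A$ with $|A|\le k$ has $H(Z\mid X_A)\le R$, and hence $\mathcal M(A)\ge(\Gamma(\beta)-\epsilon)\log n$.

(b) Every set $A$ with $|A|\le n^\beta k$ has $\mathcal M(A)\le n^{-\delta}$ and $H(Z\mid X_A)>R$.

Taking $\beta$ close to 1 gives the announced budget factor. The hardness also applies to algorithms that only output a test set and never evaluate it.

**Corollary 2.** Let $\beta,\epsilon,\delta$ be as in Theorem 1. Unless P = NP, no polynomial-time algorithm has any one of the following guarantees on uniform one-hop instances:

(a) $|A|\le n^\beta k$ and $\mathcal M(A)\ge n^{-\delta}\,\mathrm{OPT}$;

(b) $|A|\le n^\beta k$ and $\mathcal M(A)\ge\mathrm{OPT}-(\Gamma(\beta)-\epsilon)\log n$;

(c) $|A|\le k$ and $H(Z\mid X_A)$ is within a constant factor of the minimum.

**Optimality.** For arbitrary costs, testing every node of cost at most $k$ costs at most $nk$ and yields at least OPT. Thus the budget exponent is optimal as $\beta\to1$. For unit weights, $\mathrm{OPT}\le H(Z)\le\log(n+1)$. Thus the additive bound is optimal as $\beta\to0$.

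**The starting problem.** We use Song's theorem in the following form. Since it is a recent preprint, the supplement includes a proof.

**Theorem 3 (Song 2026).** Fix $\gamma\in(0,1/2)$. Given a basis of a linear code $\mathcal C\subseteq\mathbb F_2^N$ and $y\in\mathbb F_2^N$, it is NP-hard under deterministic many-one reductions to distinguish:

- YES: some vector of $y+\mathcal C$ has Hamming weight at most $N^\gamma$;
- NO: every vector of $y+\mathcal C$ has Hamming weight greater than $N^{1-\gamma}$.

## 5 Our Approach

**Overview.** We hide a random integer $T$ behind parity checks and make the prevalence depend strongly on $T$. There are four obstacles.

1. *Every node can be tested.* We store each hidden value as the number of seeds in a large, sparsely seeded set.
2. *Infection is monotone, so no node computes a parity.* A group of nodes can, however, measure an integer sum of seed counts. Adding a large random even number hides almost everything about that sum except its parity.
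3. *Each measurement leaks a little, and there are too many for a union bound.* We arrange them in trees, in which isolated leaks do not propagate.
4. *All auxiliary nodes contribute to $Z$.* We mask their contribution with independent background infections.

### 5.1 Parameters

Let $r$ be a large even constant, and put $a=\lfloor(r-54)/(2\beta)\rfloor$. Since $\beta<1$, we may assume $2a\ge r+96$. Take an instance $(\mathcal C,y)$ of Theorem 3 with $\gamma=1/r$. We assume that $y\notin\mathcal C$ and that $N$ is large in terms of $r,\beta,\epsilon$, since other instances can be decided directly. Asymptotic notation refers to $N\to\infty$. Set
$$k=N^{51},\qquad K=N^{r-2},\qquad g=\lfloor N^{1-1/r}\rfloor,\qquad\lambda=N^{-21}.$$
Then $g^r>K$. Four further parameters depend on $\beta$:

| | $m$ | $\eta$ | $f$ | $D$ |
|---|---|---|---|---|
| $\beta\ge1/2$ | $N^{2a}$ | $N^{2-a}$ | $0$ | $\lfloor(a-r/2-3)\log N\rfloor$ |
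| $\beta<1/2$ | $N^{r+96}$ | $0$ | $N^{r/2+50}$ | $\lfloor(2a-3r/2-75)\log N\rfloor$ |

In both cases $1\le D\le N$, and
$$N^{r+96}\le m\le N^{2a},\quad f+m\eta=N^2\sqrt m,\quad \eta2^D\sqrt K\le N^{-2},\quad N^{r+25}f2^D\le N^{2a}.\tag{1}$$

### 5.2 The Core

For each $i\in\{0,\dots,D-1\}$, take $N^4$ complete $N$-ary trees of height $r$, said to have *type* $i$. There are at most $N^5$ trees. They only index the construction: we say *vertex* for the trees and *node* for the network. Leaves have height 0, and the children of $\tau$ are $\tau1,\dots,\tau N$.

A *cloud of mean $\mu$*, owned by a vertex of height $j$, is a set of $N^{21+j}$ new nodes of $V_1$, each seeded with probability $\mu/N^{21+j}$. Its *count* is its number of seeds.

**Labels.** Every vertex $\tau$ owns a *label cloud* with count $C_\tau$. The mean is $N^{-3}$ if $\tau$ is a root and $N$ otherwise. Label clouds of roots are called *root clouds*. All other clouds are *ordinary*.

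**Checks.** Every internal vertex $\tau$ owns the following sets of vertices, called *checks*:

- the set $\{\tau j:c_j=1\}$, for each basis vector $c$ of $\mathcal C$;
- the *target check* $\{\tau\}\cup\{\tau j:y_j=1\}$.

There are at most $N$ of these, because $y\notin\mathcal C$.

**Meters.** For each of its checks $e$, the vertex $\tau$ owns a *mask cloud* of mean $N^{20}$, with count $U_e$. It also owns a *meter*, consisting of $N^{43}$ new nodes of $V_2$. Each node of this meter receives

- an edge of probability $\lambda$ from every node in the label clouds of the vertices in $e$;
- an edge of probability $1-(1-\lambda)^2$ from every node in the mask cloud.

Given the seeds, the meter nodes are independent, and each is uninfected with probability $(1-\lambda)^{L_e}$. Here
$$L_e=\sum_{\sigma\in e}C_\sigma+2U_e$$
is the *load* of $e$.

The clouds and meters form the *core*. A vertex of height $j$ owns at most $2N^{43+j}$ nodes, so the core has at most $N^{r+49}$ nodes.

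### 5.3 Linking the Core to the Prevalence

Let $S_i$ be the total count of the root clouds of type $i$. It is binomial with mean $N$. The hidden integer is
$$T=\sum_{i<D}2^iS_i.$$

Give each node in a root cloud of type $i$ its own $f2^i$ *followers* in $V_2$, joined to it by edges of probability 1. There are at most $N^{r+25}f2^D$ followers, and exactly $fT$ are infected.

Finally, add a *crowd* of $m$ nodes to $V_2$, and add to $V_1$ one node that is always a seed. Each crowd node receives an edge of probability $1/2$ from this node. It also receives an edge of probability $1-(1-\eta)^{2^i}$ from every node in a root cloud of type $i$, for every $i$. Given the core, the number $Q$ of infected crowd nodes is therefore $\mathrm{Bin}(m,p_T)$, where
$$p_t=1-\tfrac12(1-\eta)^t.$$

All weights and costs are 1. If $Y$ is the number of infected core nodes, then
$$Z=1+Y+fT+Q.$$
By (1), $N^r\le n\le3N^{2a}$. All probabilities are rationals of polynomial bit length, so the construction takes polynomial time.

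### 5.4 Analysis

The first lemma holds for both YES and NO instances.

**Lemma 2.** $H(Z\mid T)=\frac12\log m+O(1)$ and $H(Z)\ge D+\frac12\log m-O(1)$.

A low-weight vector of $y+\mathcal C$ lets a tester carry parities from a few leaves up to each root.

**Lemma 3.** On a YES instance, some set $A$ with $|A|\le k$ has $H(Z\mid X_A)\le\frac12\log m+O(1)$.

For the converse, fix $A$ with $|A|\le K$. Working up from the leaves, call a vertex $\tau$ *captured* if

- $A$ contains more than half of an ordinary cloud owned by $\tau$, or
- at least $g$ children of $\tau$ are captured.

By induction, if a vertex of height $j$ is captured, then $A$ contains at least $g^j$ nodes owned by its subtree. Since $g^r>K$, no root is captured.

For an uncaptured internal vertex $\tau$, let $I_\tau\subseteq[N]$ index its captured children. Call $A$ *blind* if there is no such $\tau$ and no $j\in[N]$ for which $y+\mathcal C$ contains a vector supported in $I_\tau\cup\{j\}$. Blindness can be tested by Gaussian elimination. Since $|I_\tau\cup\{j\}|\le g$, on a NO instance every set of size at most $K$ is blind.

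Let $\mathbf S$ be the state vector of all nodes in root clouds. Let $\mathcal G$ be the set of its values for which every root count is 0 or 1.

**Lemma 4.** Let $A$ be blind, and let $A_0$ be its part in ordinary clouds and meters. For every $\mathbf s\in\mathcal G$, the laws of $X_{A_0}$ given $\mathbf S=\mathbf s$ and given $\mathbf S=\mathbf 0$ are within distance $2/N$.

**Lemma 5.** If $|A|\le K$ and $A$ is blind, then $\mathcal M(A)=O((\log N)/N)$.

Theorem 1 follows from Lemmas 2, 3 and 5.

## 6 Conclusions

For one-hop spread with unit weights and costs, the budget violation needed to solve TestPrev efficiently has exponent 1, and the best additive guarantee is $\log n$ to first order, unless P = NP. This limits what can be proved in general about greedy selection or any other efficient method. Two questions remain. We have not shown that $\Gamma(\beta)$ is the exact additive threshold for a fixed $\beta\in(0,1)$. Our networks also have large degrees and unequal transmission probabilities, so better guarantees may be possible for sparse networks or homogeneous transmission.

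---

# Technical Supplement

## Additional details for Section 2

**Proof of Lemma 1.** (a) We have $|1-p+pe^{i\theta}|^2=1-4p(1-p)\sin^2(\theta/2)$. So on $[-\pi,\pi]$ the characteristic function has modulus at most $\exp(-2\sigma^2\theta^2/\pi^2)$. Fourier inversion gives $\max u\le\sqrt{\pi/8}/\sigma$. Since $u$ is unimodal, $\sum_z|u(z)-u(z-1)|=2\max u$.

(b) Couple the two pairs so that the indicator $B$ of disagreement has mean at most $\zeta$. Put $\kappa=h(\zeta)+\zeta\log(n+1)$. Then $H(Z)\le H(Z')+H(Z\mid Z')\le H(Z')+\kappa$. Also,
$$H(Z\mid X)\ge\Pr[B=0]\,H(Z'\mid X',B=0)\ge H(Z'\mid X',B)-\zeta\log(n+1)\ge H(Z')-\kappa.$$
Subtracting gives the claim. ∎

## Additional details for Section 5

**Preliminary estimates.** A root count is at least 2 with probability at most $N^{-6}$. Hence
$$\Pr[\mathbf S\notin\mathcal G]\le1/N.\tag{2}$$

Put $t_*=N^42^D$. If $\mathbf S\in\mathcal G$, then $T\le t_*$. Also $\mathbb ET\le N2^D$. Thus (1) gives
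$$\mathbb E[\eta T]\le\frac1{N\sqrt K},\qquad\eta t_*\le\frac12,\qquad p_T\in\Big[\frac12,\frac34\Big]\ \text{ if }\mathbf S\in\mathcal G.\tag{3}$$

Let $Y_\tau$ count the infected nodes owned by $\tau$. Its meters contribute at most $N^{44}$. Its clouds contribute a sum of independent indicators with mean at most $2N^{21}$. So $\mathbb EY_\tau^2\le4N^{88}$.

The variable $Y_\tau$ depends only on the clouds of $\tau$, the label clouds of its children, and the edges into its meters. The variables $Y_\tau$ at any one height are therefore independent, and there are at most $N^{r+5}$ of them. Summing standard deviations over the heights gives
$$\sqrt{\operatorname{Var}Y}\le2(r+1)N^{44}N^{(r+5)/2}\le N^{r/2+47}\le\sqrt m/N.\tag{4}$$

Finally, $T$ takes $N^{O(1)}$ values. By Fano's inequality, any variable from which $T$ can be guessed with error $O(1/N)$ leaves $T$ with conditional entropy $o(1)$.

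**Proof of Lemma 2.** Let $\phi(t)=1+\mathbb EY+ft+mp_t$. Then
$$Z-\phi(T)=(Y-\mathbb EY)+(Q-mp_T).$$
By (4), this has $L^2$ norm at most $\sqrt m/N+\sqrt m/2\le\sqrt m$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$ (Cover and Thomas 1991). Hence
$$H(Z\mid T)\le H(Z-\lfloor\phi(T)\rfloor)\le\tfrac12\log m+O(1).$$
Given the whole core, $Z$ is a shift of $\mathrm{Bin}(m,p_T)$. So (2), (3) and Lemma 1(a) give $H(Z\mid T)\ge(1-1/N)\log(\sqrt m/3)$. This proves the first claim.

For $0\le t<t_*$, (1) and (3) give
$$\phi(t+1)-\phi(t)=f+\tfrac12m\eta(1-\eta)^t\ge N^2\sqrt m/4.$$
Guess $T$ to be the $t\le t_*$ for which $\phi(t)$ is nearest to $Z$. By (2) and Chebyshev's inequality, the error probability is at most $1/N+64/N^4$. So $H(T\mid Z)=o(1)$.

A $\mathrm{Bin}(\ell,p)$ variable $S$ with $p\le1/2$ satisfies
$$0\le\mathbb E(-1)^S=(1-2p)^\ell\le e^{-2p\ell}.\tag{5}$$
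Given $S_0,\dots,S_{i-1}$, the event $T=t$ allows at most one parity for $S_i$. The $S_i$ are independent, so $\Pr[T=t]\le((1+e^{-2N})/2)^D$. Hence $H(T)\ge D-o(1)$. The second claim now follows from $H(Z)=H(T)+H(Z\mid T)-H(T\mid Z)$. ∎

**Proof of Lemma 3.** Let $v\in y+\mathcal C$ have support $I$, with $1\le|I|\le N^{1/r}$. In each tree, select the vertices reached from the root using only child indices in $I$. There are at most $(r+1)N$ per tree. Test all meters of selected internal vertices and all label clouds of selected leaves. This takes at most $N^5(r+1)N\cdot N^{44}\le k$ tests.

By the Chernoff bound, all loads are at most $5N^{20}$, except with probability $e^{-\Omega(N)}$. The numbers $(1-\lambda)^\ell$, for integers $0\le\ell\le5N^{20}$, are at least $\lambda/2$ apart. By Hoeffding's inequality, the uninfected fraction of a meter differs from $(1-\lambda)^{L_e}$ by $\lambda/4$ or more with probability at most $2e^{-N/8}$. Rounding therefore recovers the loads of all tested meters, except with probability $e^{-\Omega(N)}$.

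Write $v-y$ as a sum of basis vectors. At a selected internal vertex $\tau$, add the loads of the corresponding checks to the load of the target check. Modulo 2, the result is
$$C_\tau+\sum_{j\in I}C_{\tau j}.$$
The counts of the selected leaves are observed directly. Working upwards, we obtain the parity of every root count. When $\mathbf S\in\mathcal G$, these parities determine $T$. Hence $H(T\mid X_A)=o(1)$, and
$$H(Z\mid X_A)\le H(T\mid X_A)+H(Z\mid T)\le\tfrac12\log m+O(1).\qquad∎$$

**Proof of Lemma 4.** We condition on $\mathbf S=\mathbf s$, so the root counts are fixed numbers in $\{0,1\}$.

*Step 1: removing tested seeds.* For ordinary clouds, let $C'_\sigma$ and $U'_e$ count only the seeds outside $A$. For a root $\sigma$, let $C'_\sigma=C_\sigma$. Put
$$L'_e=\sum_{\sigma\in e}C'_\sigma+2U'_e.$$
Given $\mathbf L'=(L'_e)_e$, we can generate $X_{A_0}$ as follows. Sample the tested nodes of ordinary clouds, add their contributions to obtain the loads, and sample the meters. This procedure does not use $\mathbf s$. So it suffices to prove the bound for $\mathbf L'$.

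*Step 2: making the parities fair.* Each non-root count $C'_\sigma$ has mean at most $N$, so it exceeds $2N$ with probability at most $e^{-N/3}$. Condition it to be at most $2N$.

If a non-root $\sigma$ is uncaptured, the original count has mean at least $N/2$. By (5), its parity is within $e^{-N}$ of fair. For such $\sigma$, also reweight the two parity classes to have probability exactly $1/2$ each.

The counts remain independent. These changes do not depend on $\mathbf s$, and together they move the law of $\mathbf L'$ by $e^{-\Omega(N)}$. From now on we use the modified counts.

*Step 3: quiet and leaking checks.* Let $e$ be a check owned by an uncaptured vertex, and let $u$ be the mass function of $U'_e$. Its variance is at least $N^{20}/4$. Write
$$\sum_{\sigma\in e}C'_\sigma=2t_e+b_e,\qquad b_e\in\{0,1\},\quad0\le t_e\le2N^2.$$
Then $L'_e=b_e+2(t_e+U'_e)$. Define $u_*(z)=\min_{0\le t\le2N^2}u(z-t)$. We have
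$$u_*(z)\ge u(z)-\sum_{t=1}^{2N^2}|u(z-t)-u(z-t+1)|.$$
By Lemma 1(a), the total mass $\theta_e$ of $u_*$ is at least $1-8N^{-8}$.

We may therefore generate $t_e+U'_e$ by first tossing a coin that is independent of all label counts and all other coins:

- With probability $\theta_e$, the check is *quiet*, and we sample from $u_*/\theta_e$.
- Otherwise it *leaks*, and we sample from $(u(\cdot-t_e)-u_*)/(1-\theta_e)$.

Checks owned by captured vertices are declared to leak and are generated as before. Given the coins and the label counts, the $L'_e$ are independent. The law of $L'_e$ depends only on the counts in $e$. If $e$ is quiet, it depends only on $b_e$.

*Step 4: leaks rarely reach a root.* Call a vertex *exposed* if it is captured, or one of its checks leaks, or at least two of its uncaptured children are exposed. This event depends only on the coins in its subtree.

We claim that an uncaptured vertex is exposed with probability at most $N^{-6}$. An uncaptured leaf is never exposed. For an internal vertex, the subtrees of different children have independent coins. By induction, the probability is at most
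$$N\cdot8N^{-8}+\binom N2N^{-12}\le N^{-6}.$$
There are at most $N^5$ roots, all uncaptured. So with probability at least $1-1/N$, no root is exposed.

*Step 5: flipping a root.* Fix coins for which no root is exposed, and fix a root $\rho$. We build a set $F$ of unexposed vertices from the top down, starting with $\rho$.

Let $\tau\in F$ be internal, and let $I$ index its exposed children. Since $\tau$ is unexposed, $I\subseteq I_\tau\cup\{j\}$ for some $j$. By blindness, $y\notin\mathcal C+\mathbb F_2^I$, where $\mathbb F_2^I$ is the space of vectors supported in $I$. Hence some $z\in\mathbb F_2^N$ satisfies
$$z\perp\mathcal C,\qquad z|_I=0,\qquad\langle z,y\rangle=1.$$
Add to $F$ the children $\tau j$ with $z_j=1$. They are unexposed.

The set $F$ is closed under taking parents. So any check that meets $F$ is owned by a vertex of $F$, and is therefore quiet. By the choice of $z$, every such check meets $F$ in an even number of vertices.

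Now compare $C_\rho=0$ with $C_\rho=1$, keeping the other root counts fixed. The non-root vertices of $F$ are uncaptured, so their parities are independent and fair. We can thus couple the label counts in the two cases so that they agree outside $F$ and have opposite parities on $F$. Every $b_e$ is then the same in both cases, as is every count in a leaking check. By Step 3, $\mathbf L'$ has the same law in both cases.

Changing the roots one at a time shows that, for these coins, the law of $\mathbf L'$ is the same for all $\mathbf s\in\mathcal G$. The law of the coins does not depend on $\mathbf s$. So the total distance is at most $1/N+e^{-\Omega(N)}\le2/N$. ∎

**Proof of Lemma 5.** Let $\nu$ be the law of $X_A$ given $\mathbf S=\mathbf0$. We first show that the law of $X_A$ given $\mathbf S$ has expected distance $O(1/N)$ from $\nu$. The node that is always a seed can be ignored. Given $\mathbf S$, the other tests fall into three independent groups.

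- *Ordinary clouds and meters.* By Lemma 4 and (2), these contribute at most $3/N$.
- *Root clouds and followers.* Each such node is infected with probability $N^{-r-24}$. So all tested ones are uninfected, except with probability at most $KN^{-r-24}\le1/N$.
- *The crowd.* These are $K_1\le K$ independent $\mathrm{Bernoulli}(p_T)$ variables. The relative entropy of each from $\mathrm{Bernoulli}(1/2)$ is at most $(2p_T-1)^2\le(\eta T)^2$ nats. Pinsker's inequality bounds the distance by $\sqrt K\,\eta T$, which has mean at most $1/N$ by (3).

Next we compare $Z$ with a variable that is related to the tests only through $\mathbf S$. Split $Q=Q_1+Q_2$ into its tested and untested parts. Put $J=1+Y+Q_1$, so that $Z=J+fT+Q_2$. Let $j_0$ be an integer nearest to $1+\mathbb EY+K_1/2$. By (1), (3) and (4),
$$\mathbb E|J-j_0|\le\sqrt m/N+\sqrt K+K\,\mathbb E[\eta T]+1=O(\sqrt m/N).$$

Define $Z'=j_0+fT+Q_2$, which takes at most $n+1$ values. Given $(\mathbf S,X_A,J)$, the variable $Q_2$ is $\mathrm{Bin}(m-K_1,p_T)$. Its variance is $\Omega(m)$ when $\mathbf S\in\mathcal G$. By Lemma 1(a) and (2), the pairs $(X_A,Z)$ and $(X_A,Z')$ are within distance $O(1/N)$.

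Finally, $X_A$ and $Z'$ are independent given $\mathbf S$. By the first part, $(X_A,Z')$ is within distance $O(1/N)$ of the product of $\nu$ and the law of $Z'$. Since $\log(n+1)=O(\log N)$, Lemma 1(b) gives the result. ∎

## Additional details for Section 4

**Proof of Theorem 1.** As $r\to\infty$, we have $r/(2a)\to\beta$. Therefore
$$\frac{a-r/2-3}{2a}\to\frac{1-\beta}2,\qquad\frac{2a-3r/2-75}{2a}\to1-\frac{3\beta}2.$$
The first limit equals $\Gamma(\beta)$ for $\beta\ge1/2$, and the second does for $\beta<1/2$. So we can fix $r\ge51/\epsilon$ such that, for large $N$,
$$D-2\log N\ge(\Gamma(\beta)-\epsilon)\log(3N^{2a}).$$

Set $R=\lceil\frac12\log m+\log N\rceil$ and $\delta=1/(5a)$. From $N^r\le n\le3N^{2a}$ we get
$$k\le n^\epsilon,\qquad n^\beta k\le3N^{r-54}N^{51}\le K,\qquad n^{-\delta}\ge N^{-1/2}.$$
Lemma 2 gives $H(Z)\ge R+D-2\log N\ge R+(\Gamma(\beta)-\epsilon)\log n$.

On a YES instance, Lemma 3 gives case (a). On a NO instance, every set of size at most $n^\beta k$ is blind, so Lemma 5 gives case (b). ∎

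**Proof of Corollary 2.** Run the algorithm on the constructed instance. Answer YES exactly when its output is not blind. This takes polynomial time and is correct on NO instances. By Lemma 5, it remains to show that the output has $\mathcal M(A)>n^{-\delta}$ on YES instances.

For (a), this follows from $\mathrm{OPT}>1$. For (b), use the construction with $\epsilon/2$ in place of $\epsilon$. The output then has $\mathcal M(A)\ge(\epsilon/2)\log n$.

For (c), let $c$ be the approximation factor. We have $H(Z)\ge(\Gamma(\beta)-\epsilon)\log n$ and $R\le\log(n+1)-(\Gamma(\beta)-\epsilon)\log n$. Use the construction with $\beta$ and $\epsilon$ so small that $cR\le H(Z)-1$ for large $n$. The output then has $\mathcal M(A)\ge1$. ∎

**Proof of Theorem 3.** The result is Song's, and we claim no novelty for it. The proof below uses power sums and Hankel matrices, as in OpenAI (2026), together with the encoding of Parvaresh and Vardy (2005). The final rounding is similar in spirit to that of Guruswami, Ren, and Tang (2026). Notation is local to this proof.

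We reduce from the NP-complete problem of solving quadratic equations over $\mathbb F_2$ in variables $x_0,\dots,x_{s-1}$. Pad so that $s$ is large and twice a power of 3. Then $X^s+X^{s/2}+1$ is irreducible over $\mathbb F_2$. Let $\xi$ be a root.

Fix a large constant $d$. Choose powers of two $t$ and $q$ with $s^d\le t<2s^d$ and $\Delta<q\le2\Delta$, where $\Delta=2dts$. Put $B=t^d$. Let $\mathcal B$ be the set of multilinear monomials of degree at most 2, with the rule $x_i^2=x_i$.

*Construction.* The unknowns are bits $z(b,p,w)$, for $b\in\mathcal B$, $p\in\mathbb F_q$ and $w\in\mathbb F_q^d$. So $N=|\mathcal B|q^{d+1}$. We impose four conditions.

1. For each $b$ and each $J\in\{0,\dots,2t-2\}^d$, the function $p\mapsto\sum_wz(b,p,w)w^J$ is given by a polynomial $M_{b,J}\in\mathbb F_2[X]$ of degree at most $\Delta$. Moreover, $M_{b,J}(\xi)$ depends only on $b$ and $j=\sum_{l=0}^{d-1}J_lt^l$. Call this value $\mu_b(j)$, for $0\le j\le2B-2$.
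2. $\mu_1(0)=1$, and $\mu_b(2j)=\mu_b(j)^2$ for $j<B$.
3. $\mu_b(j+1)=\sum_i\xi^i\mu_{bx_i}(j)$ for $\deg b\le1$ and $j<B$.
4. $\sum_b\alpha_b\mu_b(j)=0$ for $j<B$ and each input equation $\sum_b\alpha_bb=0$.

The polynomial $M_{b,J}$ is unique because $\Delta<q$, and squaring is $\mathbb F_2$-linear. So these conditions form an affine system over $\mathbb F_2$ that can be built in polynomial time. Output its solution set as $y+\mathcal C$, or output a fixed NO instance if it has no solution.

*Completeness.* Given a solution $x$, put $\theta=\sum_ix_i\xi^i$. For $l<d$, choose $F_l\in\mathbb F_2[X]$ of degree less than $s$ with $F_l(\xi)=\theta^{t^l}$. Set $z(b,p,w)=b(x)$ if $w=(F_l(p))_l$, and set it to 0 otherwise. Then $M_{b,J}=b(x)\prod_lF_l^{J_l}$ and $\mu_b(j)=b(x)\theta^j$. All four conditions hold, and the weight is at most $|\mathcal B|q$.

*Soundness.* Suppose $z$ satisfies the conditions and has weight less than $B/2$. Let $\omega_{b,p}$ be the weight of $z(b,p,\cdot)$, and let $\omega_b=\sum_p\omega_{b,p}$.

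Consider the matrix $(M_{b,J+J'})$, indexed by $J,J'\in\{0,\dots,t-1\}^d$. Let $\rho$ be its rank over $\mathbb F_2(X)$. At $X=p$ it is a sum of $\omega_{b,p}$ matrices of rank one. So a nonzero $\rho\times\rho$ minor vanishes at $p$ to order at least $\rho-\omega_{b,p}$. Its degree is at most $\rho\Delta$. Hence $q\rho-\omega_b\le\rho\Delta$, which gives $\rho\le\omega_b$. Substituting $X=\xi$ shows that the Hankel matrix $(\mu_b(j+j'))_{j,j'<B}$ has rank at most $\omega_b$.

Define a linear functional $\Lambda_b$ on the polynomials in $\overline{\mathbb F}_2[W]$ of degree at most $2B-2$ by $\Lambda_b(W^j)=\mu_b(j)$. A dependency among the first $\omega_b+1$ columns gives a nonzero polynomial $\psi_b$ of degree at most $\omega_b$ with $\Lambda_b(\psi_bu)=0$ whenever $\deg u<B$.

The product $\psi=\prod_b\psi_b$ has degree less than $B/2$. Each $\Lambda_b$ induces a functional on $\overline{\mathbb F}_2[W]/(\psi)$, which can be evaluated on any representative of degree less than $B$. For every $u$ in this quotient, conditions 2–4 give
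$$\Lambda_b(u^2)=\Lambda_b(u)^2,\qquad\Lambda_b(Wu)=\sum_i\xi^i\Lambda_{bx_i}(u)\quad(\deg b\le1),\qquad\sum_b\alpha_b\Lambda_b(u)=0.$$
By the first identity, $\Lambda_b$ vanishes on nilpotents and maps idempotents into $\mathbb F_2$.

By the Chinese remainder theorem, $1$ is a sum of idempotents $e_\theta$, one for each root $\theta$ of $\psi$, with $(W-\theta)e_\theta$ nilpotent. Since $\Lambda_1(1)=1$, some $\theta$ has $\Lambda_1(e_\theta)=1$. Put $v_b=\Lambda_b(e_\theta)\in\mathbb F_2$. The second identity becomes
$$\theta v_b=\sum_i\xi^iv_{bx_i}\qquad(\deg b\le1).$$
Taking $b=1$ gives $\theta=\sum_i\xi^iv_{x_i}$. Taking $b=x_l$, and using the independence of $1,\xi,\dots,\xi^{s-1}$ over $\mathbb F_2$, gives $v_{x_ix_l}=v_{x_i}v_{x_l}$. By the third identity, $x_i=v_{x_i}$ solves the input system.

*Parameters.* We have $N=\Theta(s^{(d+1)^2+2})$. The minimum weight is $O(s^{d+3})$ if the system is solvable, and at least $s^{d^2}/2$ otherwise. For large enough $d$ and $s$, the first is at most $N^\gamma$ and the second exceeds $N^{1-\gamma}$. ∎
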